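# Point Identification of Nonseparable Models using Binary Instruments and Diminishing Returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonseparable triangular models with a binary instrument whose first-stage distribution functions do not cross. Shape restrictions are known to bound the structural function in this case. We show that they can determine it. If the structural function is nondecreasing and concave, and counterfactual outcomes have bounded densities, then a linear first stage with unbounded support gives point identification. For a general first stage, the width of the identified set is controlled by one observable integral. For regular first stages this bound is optimal up to a constant, and divergence of the integral at the upper end is necessary and sufficient for identification of every such model. With several endogenous variables and an additive first stage, the rank condition of linear instrumental variables is necessary and sufficient for nonparametric identification. Under decreasing returns, one binary instrument that raises every input is enough. We also give finite-sample confidence sets and their convergence rates.

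## 1 Introduction

This paper concerns the triangular system

$$
Y=g(X,\epsilon),\qquad X=h(Z,\eta), \tag{1}
$$

in which $X$ is a continuous endogenous variable, $Z\in\{0,1\}$ is an instrument, and the scalars $\epsilon$ and $\eta$ are unobserved.

D'Haultfœuille and Février (2015) and Torgovitsky (2015) identify $g$ when the distribution functions of $X$ given $Z=0$ and $Z=1$ intersect. Ishihara (2021) points out that this excludes the linear first stage, and more generally any instrument that raises $X$ for everybody, such as a cash transfer. Working with bounded supports and no intersection, he bounds $g$ under monotonicity or concavity. His bounds collapse to a point if $g$ is exactly flat or exactly linear on a long enough interval.

This leaves open whether economic shape restrictions can replace the intersection condition without such an exact functional form. We show that they can, and we determine when. Throughout, the counterfactual outcomes $g(x,\epsilon)$ have uniformly bounded densities.

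Our first result measures the identifying power of a binary instrument under concavity. Let $Q_z$ be the quantile function of $X$ given $Z=z$, and put

$$
\mathcal I=\int_0^1\frac{d\{Q_0(v)+Q_1(v)\}/2}{\{Q_1(v)-Q_0(v)\}^2}.
$$

If slopes in $x$ vary by at most $K$, the counterfactual distributions are determined up to an error of order $K/\mathcal I$. This holds for arbitrary non-crossing first stages, and the order is attained for every regular one (Theorem 1). For regular first stages, all nondecreasing concave functions are point identified if and only if the integral diverges at its upper end (Theorem 2). It diverges when $X=\beta Z+\xi$ with $\beta>0$ and $\xi$ unbounded above. It continues to diverge when the effect of the instrument grows like $\sqrt x$, but not for any higher power.

Our second result allows $X\in\mathbb R^d$, with a discrete instrument and an additive first stage. All nondecreasing concave functions are identified if and only if the rank condition for two-stage least squares holds (Theorem 3). An instrument that identifies the linear model thus identifies this whole nonparametric, nonseparable class.

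Our third result removes the order condition. Under decreasing returns, identification holds throughout the class if and only if no nonnegative index of the inputs is left unmoved by the instrument (Theorem 4). One binary instrument can therefore identify a production function with any number of endogenous inputs.

The starting point is Ishihara's observation that a linear segment yields point identification. A nondecreasing concave function need not have such a segment. It has only a finite amount of curvature in its upper tail, however, whereas a wrong solution needs curvature in every step of the instrument. For the difference equation $m(x+1)-m(x)=r(x)$, this idea is the theorem of Bohr and Mollerup (1922), as extended by Krull (1948), Webster (1997), and Marichal and Zenaïdi (2022). Kuczma (1968) treats convex solutions of other iterative equations. We claim no novelty for uniqueness in that difference equation. The contribution is the theory for the nonseparable model, with a general first stage or several endogenous variables.

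Other work on discrete instruments relies on different information. D'Haultfœuille and Février (2015) dispense with intersections when the instrument has at least three values. Masten and Torgovitsky (2016) and Newey and Stouli (2021) restrict the functional form in $X$, Caetano and Escanciano (2021) use covariates, and Chernozhukov et al. (2024) restrict the copula of the unobservables. For vector $X$, the supplement to Torgovitsky (2015) and Gunsilius (2023) impose intersection conditions, while Holovchak et al. (2025) exploit a nonlinear first stage. Shape restrictions give bounds in Manski (1997) and D'Haultfœuille, Hoderlein and Sasaki (2023), and they regularize estimation in Chetverikov and Wilhelm (2017).

Section 2 states the assumptions and Section 3 explains the argument. Section 4 treats one endogenous variable and Section 5 treats several. Section 6 turns to samples, and Section 7 concludes. Proofs are in the Appendix.

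## 2 Model

Write $Q_z(v)=h(z,v)$, $\mathcal X_z=Q_z((0,1))$ and $\mathcal X=\mathcal X_0\cup\mathcal X_1$. The counterfactual distribution at $x$ is $F_x(y)=P(g(x,\epsilon)\le y)$.

**Assumption 1.** $Z$ is independent of $(\epsilon,\eta)$ and takes both values with positive probability. Each of $\epsilon$ and $\eta$ is uniform on $(0,1)$.

**Assumption 2.** (i) $g$ is continuous on $\mathcal X\times(0,1)$ and strictly increasing in its second argument. (ii) For almost every $v$, the function $H(e\mid v)=P(\epsilon\le e\mid\eta=v)$ is strictly increasing in $e\in[0,1]$.

**Assumption 3.** $Q_0$ and $Q_1$ are continuous and strictly increasing, $Q_0(v)<Q_1(v)$ for all $v\in(0,1)$, and $\mathcal X_0\cap\mathcal X_1\ne\emptyset$.

These follow Ishihara (2021), except that supports may be unbounded and the labels of $Z$ are chosen so that $Z=1$ raises $X$.

A *structure* consists of $g$, $h$ and a distribution of $(\epsilon,\eta)$ satisfying Assumptions 1–3. We call $g$ and $\tilde g$ *observationally equivalent* if they belong to structures that generate the same distribution of $(Y,X,Z)$. We call $g$ *point identified* in a class if no other member of the class is observationally equivalent to it.

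**Assumption 4 (Bounded density).** For every $x$, $F_x$ has a density bounded by $\bar f<\infty$.

**Assumption 5 (Monotonicity).** Each curve $g(\cdot,e)$ is nondecreasing.

**Assumption 6 (Concavity).** Each curve $g(\cdot,e)$ is concave.

Assumption 4 prevents the curves from merging. It holds, for instance, if the error is additive with a bounded density. Our positive results impose it on the true function only, not on its competitors. Changing the sign of $Y$ covers decreasing convex functions. Covariates can be handled by conditioning.

## 3 Basic idea of identification

Suppose first that $Y=m(X)+U$ and $X=Z+\xi$, with $\xi$ unbounded above. Comparing units that share a value of $\xi$ reveals $r(x)=m(x+1)-m(x)$. Without a shape restriction, any function of period one can be added to $m$. If $m$ is nondecreasing and concave, its slope has a finite limit. Telescoping then gives, for $t\ge0$,

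$$
m(x+t)-m(x)=\lim_{N\to\infty}\Big\{t\,r(x+N)+\sum_{n=0}^{N-1}\big[r(x+n)-r(x+t+n)\big]\Big\}.
$$

With $r=\log$, this expression is Gauss's formula for the logarithm of the gamma function.

### 3.1 Oscillation of observationally equivalent functions

The nonseparable model has no such formula in general, so we compare two solutions directly. Let $\tilde g$ be observationally equivalent to $g$. Fix $e\in(0,1)$ and define

$$
c(x)=\tilde g(x,e),\qquad \phi(x)=F_x(c(x)). \tag{2}
$$

Thus $\phi(x)$ is the true rank of the competing curve at $x$, and $c=g(\cdot,e)$ exactly when $\phi\equiv e$. We call $I_v=[Q_0(v),Q_1(v)]$ a *window*.

**Proposition 1.** *Under Assumptions 1–3:*

*(i) $\phi$ is continuous, and $\phi(Q_0(v))=\phi(Q_1(v))$ for every $v$.*

*(ii) $\phi$ has a minimum $\phi_-$ and a maximum $\phi_+$ on $\mathcal X$, and attains both in every window.*

*(iii) $\phi_-\le e\le\phi_+$.*

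Part (i) restates the control-variable restriction of Imbens and Newey (2009) as used by D'Haultfœuille and Février (2015), Torgovitsky (2015) and Ishihara (2021). By part (ii), a wrong curve passes above and below one true curve in every window.

Such oscillation requires curvature. For a concave function $f$ on $J=(a,b)$, let $\kappa(f;J)=f'(a+)-f'(b-)$ be the fall in its slope.

**Lemma 1.** *Let $c$ and $g(\cdot,e^*)$ be concave on a neighborhood of $[a,b]$, let Assumption 4 hold on $[a,b]$, and put $\phi(x)=F_x(c(x))$. Let $\theta>0$ and $t\in[a,b]$. Suppose that either*

- *$\phi(a),\phi(b)\ge e^*$ and $\phi(t)\le e^*-\theta$, or*
- *$\phi(a),\phi(b)\le e^*$ and $\phi(t)\ge e^*+\theta$.*

*Then*

$$
\kappa(c;(a,b))+\kappa(g(\cdot,e^*);(a,b))\ge\frac{4\theta}{\bar f\,(b-a)}.
$$

This inequality is of Lyapunov type. Short windows are expensive, and the costs of disjoint windows add up.

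### 3.2 Unidentifiability under weaker restrictions

The following construction supplies our negative results. Let $U$ be independent of $(\eta,Z)$, with the logistic distribution function $G(u)=1/(1+e^{-4\bar fu})$, whose density is at most $\bar f$. Let $m$ and $q$ be continuous, and suppose that $q(X)$ depends on $\eta$ alone. Let $\tilde G$ be the distribution function of $\tilde U=U-q(X)$. Since $m(X)+U=m(X)+q(X)+\tilde U$, the functions

$$
g(x,e)=m(x)+G^{-1}(e),\qquad \tilde g(x,e)=m(x)+q(x)+\tilde G^{-1}(e) \tag{3}
$$

are observationally equivalent. Both satisfy Assumptions 1, 2 and 4, because $\tilde U$ is a function of $(U,\eta)$ and is logistic given $\eta$. They differ whenever $q$ is not constant.

Now take $X=Z+\xi$, and let $q$ be smooth, nonconstant and of period one, with small first and second derivatives. The choice $m(x)=x$ shows that monotonicity alone does not identify $g$. The choice $m(x)=-x^2$ shows the same for concavity alone. Applying $y\mapsto-e^{-y}$ to the first pair gives two increasing concave functions that violate Assumption 4. Hence none of Assumptions 4–6 can be dropped.

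## 4 Identification under concavity

### 4.1 Width of the identified set

Put $\Delta=Q_1-Q_0$ and $M=(Q_0+Q_1)/2$. For $0\le v_0<v_1\le1$, define

$$
\mathcal I(v_0,v_1)=\int_{v_0}^{v_1}\frac{dM(v)}{\Delta(v)^2},
$$

so that $\mathcal I=\mathcal I(0,1)$. A covering argument of Vitali type relates this integral to the windows.

**Lemma 2.** *Under Assumption 3, for $0<v_0<v_1<1$ there are finitely many $u_i\in[v_0,v_1]$ whose windows have disjoint interiors and satisfy $\mathcal I(v_0,v_1)\le3\sum_i1/\Delta(u_i)$.*

Adding Lemma 1 over these windows gives the main inequality.

**Proposition 2.** *In the setting of Proposition 1, suppose that $w=\phi_+-\phi_->0$, and put $e^*=(\phi_++\phi_-)/2$. Let $J=(Q_0(v_0),Q_1(v_1))$, with endpoints read as limits if necessary. If $c$ and $g(\cdot,e^*)$ are concave on $J$ and Assumption 4 holds on $J$, then*

$$
w\,\mathcal I(v_0,v_1)\le\tfrac32\,\bar f\,\big\{\kappa(c;J)+\kappa(g(\cdot,e^*);J)\big\}.
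$$

The hypotheses concern only $J$, while $w$ bounds the error on all of $\mathcal X$.

For the converse, let $\pi=Q_1\circ Q_0^{-1}:\mathcal X_0\to\mathcal X_1$. We call the first stage *$D$-regular* if $\pi$ is continuously differentiable, $\pi'>0$, and $\log\pi'$ has absolute value and total variation at most $D$. We call it *regular* if this holds for some finite $D$. When densities exist, $\pi'$ is the ratio of the two first-stage densities at equal ranks.

We measure the distance between $g$ and $\tilde g$ through their counterfactual distributions:

$$
\|F-\tilde F\|=\sup_{x\in\mathcal X}\sup_{y}|F_x(y)-\tilde F_x(y)|.
$$

**Theorem 1.** *Let Assumptions 1–3 hold, and let $0<K<\infty$.*

*(i) Suppose that $g$ satisfies Assumption 4 and that $\tilde g$ is observationally equivalent to it. If all curves of both functions are concave, with $\kappa(\cdot\,;\mathcal X)\le K$, then*

$$
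\|F-\tilde F\|\le\frac{3\bar fK}{\mathcal I}.
$$

*(ii) Every $D$-regular first stage admits an observationally equivalent pair that satisfies Assumptions 4–6, has slopes in $[0,K]$, and has*

$$
\|F-\tilde F\|\ge\frac12\tanh\Big(\frac{\bar fK}{\Lambda_D\,\mathcal I}\Big),
$$

*where $\Lambda_D$ is a finite constant that depends only on $D$.*

For regular first stages, the worst-case width of the identified set therefore has exact order $\min\{1,\bar fK/\mathcal I\}$. Part (i) requires no differentiability of the first stage.

**Example 1 (Bounded supports).** If $X=\beta Z+\xi$ and $\xi$ is supported on an interval of length $L>\beta>0$, then $\mathcal I=L/\beta^2$. At the population level, halving a cash transfer divides the bound by four. The first stage in Ishihara's simulations has $\Delta(v)=\rho+(1-\rho)v$ and $M'(v)=(3-\rho)/2$, so $\mathcal I=(3-\rho)/(2\rho)$. He finds that the bounds narrow as $\rho\to0$. Theorem 1 shows that the worst-case width has exact order $\rho$.

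### 4.2 Point identification

Monotonicity makes the fall in slope over an upper tail finite, so no bound $K$ is needed.

**Theorem 2.** *Let Assumptions 1–3 hold.*

*(i) If $\mathcal I(1/2,1)=\infty$, every $g$ satisfying Assumptions 4–6 is point identified among nondecreasing concave functions.*

*(ii) If $\mathcal I(1/2,1)<\infty$ and the first stage is regular, it admits two different observationally equivalent functions that satisfy Assumptions 4–6.*

**Example 2 (Linear first stage).** Let $X=\beta Z+\xi$ with $\beta>0$, where $\xi$ is continuously distributed on $\mathbb R$ or on an upper half-line, with full support. Then $\mathcal I(1/2,1)=\infty$. So $g$ is point identified, although the first-stage distributions never cross.

**Example 3 (The square-root threshold).** Let $X=\xi+\beta Z\xi^\gamma$, with $\xi$ supported on $(1,\infty)$, $\beta>0$ and $0\le\gamma\le1$. This first stage is regular, and the integral behaves like $\int^\infty x^{-2\gamma}dx$. All models in the class are identified if and only if $\gamma\le1/2$.

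**Example 4 (Intersection at the boundary).** If $\mathcal X_0$ and $\mathcal X_1$ share a finite upper endpoint $\bar x$, then $\Delta\le2(\bar x-M)$ and the integral diverges. Within the concave class, intersection at the boundary is thus one of several ways to satisfy the same criterion.

**Remark 1.** Part (i) uses the shape restrictions only in the tail. It suffices that each curve of $g$ and of its competitor be nondecreasing and concave beyond some point of $\mathcal X$, which may depend on the curve. Below that point the curves may be S-shaped or non-monotone.

**Remark 2.** The converses concern the class as a whole. A particular model can be identified when $\mathcal I$ is finite, as Ishihara's flat and linear cases show. We do not compute the sharp identified set for each such distribution.

## 5 Identification with several endogenous variables

Now let $X\in\mathbb R^d$, and let $Z$ take each value in $\{0,\dots,k\}$ with positive probability. Inequalities between vectors are coordinatewise, and $\mathbf 1$ is the vector of ones. We keep Assumption 2, with $\xi$ in place of $\eta$, and replace Assumptions 1 and 3 by the following.

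**Assumption 7.** $X=\mu(Z)+\xi$ with $\mu(0)=0$. The instrument is independent of $(\epsilon,\xi)$, and $\epsilon$ is uniform on $(0,1)$. The vector $\xi$ takes values in an open convex set $\mathcal X$ and gives positive probability to each nonempty open subset. Moreover, $\mathcal X+\mathbb R^d_+\subset\mathcal X$ and $\mathcal X+\mu(z)\subset\mathcal X$ for every $z$.

The main cases are $\mathcal X=\mathbb R^d$ with arbitrary shifts and $\mathcal X=(0,\infty)^d$ with nonnegative shifts. We fix $\mu$ and the distribution of $\xi$, and ask when all models in a class are identified.

**Theorem 3.** *Under Assumptions 2 and 7, the following are equivalent.*

*(a) Every $g$ satisfying Assumptions 4–6 is point identified among nondecreasing concave functions.*

*(b) The vectors $\mu(1),\dots,\mu(k)$ span $\mathbb R^d$.*

Condition (b) is the rank condition for two-stage least squares with indicators of $Z$ as instruments. Its necessity comes from linear functions. Excluding linear growth weakens the requirement on the instrument considerably.

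**Assumption 8 (Decreasing returns).** For every $e$, $g(t\mathbf 1,e)/t\to0$ as $t\to\infty$.

**Theorem 4.** *Under Assumptions 2 and 7, the following are equivalent.*

*(a) Every $g$ satisfying Assumptions 4, 5 and 8 is point identified among nondecreasing functions.*

*(b) No nonzero $a\ge0$ satisfies $a'\mu(z)=0$ for all $z$.*

*If (b) fails, identification fails even among concave functions satisfying these assumptions.*

For a binary instrument, (b) says that all inputs move strictly in the same direction. The number of inputs plays no role.

**Example 5 (Production functions).** Let output be positive, nondecreasing and concave in $d$ inputs. Suppose that counterfactual log output has a uniformly bounded density, as it does under log-normal Hicks-neutral productivity. A concave function grows at most linearly, so $\log g$ satisfies Assumption 8. By Theorem 4 applied to $\log Y$, one randomized transfer of a positive bundle of inputs identifies the whole technology. Constant returns to scale are allowed.

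**Remark 3.** With a binary instrument, the positive part of Theorem 4 does not need additivity. It holds if $X_j=h_j(Z,\eta_j)$, where $\eta$ has uniform marginals and full support on $(0,1)^d$, each $h_j(z,\cdot)$ is continuous, strictly increasing and unbounded above, and $0<h_j(1,\cdot)-h_j(0,\cdot)\le B$ for a constant $B$. The proof covers this case.

## 6 Calculating the bounds from a sample

Point identification here uses the tail of $X$, so its precision depends on how much of the tail is observed. The same is true of identification at infinity in selection models (Chamberlain, 1986; Khan and Tamer, 2010). This section quantifies the cost for scalar $X$.

Take an i.i.d. sample and condition on the instruments. Let the two groups have sizes $n_0$ and $n_1$, and put $n=\min\{n_0,n_1\}$. Let $\hat V_i$ be the rank of $X_i$ within its group, divided by the size of that group. For a curve $c$, define

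$$
S_z(c,v)=\frac1{n_z}\sum_{i:Z_i=z}1\{Y_i\le c(X_i),\ \hat V_i\le v\},
\qquad
t_n=\sqrt{\frac{\log(4n^2/\alpha)}{2n}}+\frac2n.
$$

Let $\hat{\mathcal C}(e)$ be the set of concave curves with slopes in $[0,K]$ such that

$$
\sup_{v\in[0,1]}|S_1(c,v)-S_0(c,v)|\le4t_n,\qquad |S_0(c,1)-e|\le t_n.
$$

This adapts the distance-from-independence criterion that Torgovitsky (2017) uses for parametric $g$. It needs no bandwidth and no model of the first stage.

For a linear first stage $X=\beta Z+\xi$, put $\tau_N=P(|\xi|>N\beta)$. Let $\ell_N$ be a lower bound for the joint density of $(\epsilon,\xi)$ on $[1/N,1-1/N]\times[-N\beta-1,N\beta+1]$.

**Theorem 5.** *Let Assumptions 1–3 hold, and let every curve of $g$ be concave with slopes in $[0,K]$. With probability at least $1-\alpha$, both of the following hold.*

*(i) $g(\cdot,e)\in\hat{\mathcal C}(e)$ for every $e$.*

*(ii) Suppose also that Assumption 4 holds and that $X=\beta Z+\xi$, with $\xi$ supported on $\mathbb R$. Put $L=\max\{1,\bar fK\}$. For every $e$, every $c\in\hat{\mathcal C}(e)$ and every integer $N\ge3$ with $\ell_N>0$,*

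$$
\sup_{|x|\le N\beta}|F_x(c(x))-e|\le\frac{\bar fK\beta+2}{N}+34N\sqrt{\frac{Lt_n}{\ell_N}}+\tau_N+4t_n.
$$

Coverage holds whether or not the model is point identified. If $E|\xi|<\infty$ and $\ell_N$ is at least of order $N^{-b}$, as with Pareto-type tails and a copula density bounded away from zero, the error is $O((\log n/n)^{1/(8+2b)})$. We do not claim that this exponent is optimal.

If $(\Phi^{-1}(\epsilon),\xi)$ is nondegenerate bivariate normal, then $\ell_N\ge e^{-CN^2}$ for some $C$, and the error is $O((\log n)^{-1/2})$. This slow rate is a feature of the problem.

**Proposition 3.** *Fix $\beta,K,\bar f>0$ and a positive density $f_\xi$ on $\mathbb R$. There is $\lambda>0$ with the following property. For all large $N$ with $(n_0+n_1)\tau_N\le1/2$, there are two structures as in Theorem 5(ii), each with joint density of $(\epsilon,\xi)$ at least $f_\xi/2$, such that any estimator $\hat c$ satisfies*

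$$
\max_{x\in\{0,\beta/2\}}|F_x(\hat c(x))-1/2|\ge\lambda/N
$$

*with probability at least $1/4$ under one of them.*

For normal $\xi$ and comparable group sizes, we may take $N$ of order $\sqrt{\log n}$. The rate $(\log n)^{-1/2}$ is then minimax over the structures with $\ell_N\ge e^{-CN^2}$ for all $N\ge3$, when $C$ is large enough.

## 7 Conclusions

A binary instrument can identify a nonseparable model even when its first-stage distributions never intersect. Under diminishing returns, its identifying power is measured by $\mathcal I$, which gives both the worst-case width of the identified set and the threshold for point identification. With several endogenous variables and an additive first stage, the linear rank condition is exactly what concave models need. Under decreasing returns, one instrument that raises all inputs suffices. Sharp bounds under concavity for each distribution with finite $\mathcal I$, and optimal rates under heavy tails, remain open.

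## Appendix: Proofs

We use three consequences of Assumption 2(i) and the uniformity of $\epsilon$. First, $g(x,\epsilon)\le y$ if and only if $\epsilon\le F_x(y)$. Second, $F_x(y)$ is jointly continuous, by dominated convergence. Third, $F_x(y)-e$ has the same sign as $y-g(x,e)$ for $e\in(0,1)$.

**Proof of Proposition 1.** In any structure, $h(z,\cdot)$ is the quantile function of $X$ given $Z=z$. The competing structure therefore has the same $h$, and its first-stage error is the same function of $(X,Z)$. In that structure, $\{Y\le c(X)\}=\{\tilde\epsilon\le e\}$. Hence this event has probability $e$, and its indicator and the first-stage error are jointly independent of $Z$.

These are properties of the observable distribution, so they hold in the true structure. There the event equals $\{\epsilon\le\phi(X)\}$. Thus

$$
H\big(\phi(Q_0(v))\mid v\big)=H\big(\phi(Q_1(v))\mid v\big)\quad\text{for almost every }v.
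$$

Assumption 2(ii) gives (i) for almost every $v$, and continuity of $\phi$ gives it for all $v$.

Part (i) says that $\phi\circ\pi=\phi$. Fix a window $[a,\pi(a)]$ and a point $x<a$ of $\mathcal X$, so that $[x,a]\subset\mathcal X_0$. The iterates of $x$ under $\pi$ increase. They cannot all stay below $a$, since their limit would be a fixed point of $\pi$. The first iterate that is at least $a$ is below $\pi(a)$. For $x>\pi(a)$, argue in the same way with $\pi^{-1}$. Hence $\phi(\mathcal X)=\phi([a,\pi(a)])$, which proves (ii).

Finally, $e=P(\epsilon\le\phi(X))$ lies between $\phi_-$ and $\phi_+$. ∎

**Proof of Lemma 1.** Put $u=c-g(\cdot,e^*)$. Then $u$ has the sign of $\phi-e^*$, and $|u|\ge|\phi-e^*|/\bar f$ by Assumption 4. The hypotheses force $a<t<b$. Define

$$
R(f)=\frac{f(b)-f(t)}{b-t}-\frac{f(t)-f(a)}{t-a}.
$$

In either case,

$$
|R(u)|\ge\frac\theta{\bar f}\Big(\frac1{b-t}+\frac1{t-a}\Big)\ge\frac{4\theta}{\bar f(b-a)}.
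$$

For concave $f$ we have $-\kappa(f;(a,b))\le R(f)\le0$. Since $R(u)=R(c)-R(g(\cdot,e^*))$, the result follows. ∎

**Proof of Lemma 2.** Start with $T_1=[v_0,v_1]$. Given a nonempty compact $T_i$, let $u_i$ minimize $\Delta$ on it, and write $\Delta_i=\Delta(u_i)$. Define

$$
E_i=\{v\in T_i:\ |M(v)-M(u_i)|<(\Delta(v)+\Delta_i)/2\},\qquad T_{i+1}=T_i\setminus E_i.
$$

The set $E_i$ consists of the remaining $v$ whose windows meet the interior of $I_{u_i}$, and $T_{i+1}$ is compact. The chosen windows have disjoint interiors, lie in a bounded interval, and have lengths at least $\Delta_1>0$. So the procedure stops, and the $E_i$ cover $[v_0,v_1]$.

For $v\in E_i$ and $s=|M(v)-M(u_i)|$, we have $\Delta(v)\ge\max\{\Delta_i,2s-\Delta_i\}$. Since $M$ is continuous and strictly increasing,

$$
\int_{E_i}\frac{dM}{\Delta^2}\le2\int_0^\infty\frac{ds}{\max\{\Delta_i,2s-\Delta_i\}^2}=\frac3{\Delta_i}.
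$$

Summing over $i$ completes the proof. ∎

**Proof of Proposition 2.** Take a compact interval $[v_0',v_1']\subset(v_0,v_1)$. Its windows lie in $J$. In each window, $\phi$ has equal values at the endpoints and attains both $e^*-w/2$ and $e^*+w/2$. Lemma 1 therefore applies with $\theta=w/2$. Adding over the windows of Lemma 2 gives

$$
\kappa(c;J)+\kappa(g(\cdot,e^*);J)\ge\frac{2w}{\bar f}\sum_i\frac1{\Delta(u_i)}\ge\frac{2w}{3\bar f}\,\mathcal I(v_0',v_1').
$$

Let $v_0'\downarrow v_0$ and $v_1'\uparrow v_1$. ∎

The converses need one more lemma. Derivatives below are right derivatives.

**Lemma 3.** *Let $p$ be locally Lipschitz on an interval $(\underline x,\bar x)$, with $p'$ of finite variation on $[x,\bar x)$ for every $x$. There is a function $m$ such that $m$ and $m+p$ are nondecreasing and concave. If $p'$ takes both signs and has total variation $V$, both functions have slopes at most $3V$.*

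*Proof.* Let $V^+(x)$ be the positive variation of $p'$ on $[x,\bar x)$. Both $V^+$ and $V^++p'$ are nonincreasing. Define $m$ by

$$
m'(x)=V^+(x)+\sup_{t\ge x}|p'(t)|.
$$

Then $m'$ and $m'+p'$ are nonnegative and nonincreasing. If $p'$ takes both signs, then $\sup|p'|\le V$, which gives the last claim. ∎

**Proof of Theorem 1.** (i) Propositions 1 and 2 give $|F_x(\tilde g(x,e))-e|\le3\bar fK/\mathcal I$ for all $x$ and $e$. This is the required bound when $y$ is in the range of $\tilde g(x,\cdot)$. For other $y$, it follows from monotonicity of $F_x$ by letting $e$ tend to $0$ or $1$.

(ii) We may assume that $\mathcal I<\infty$.

*Step 1: an invariant function.* Choose $x_1\in\mathcal X_0\cap\mathcal X_1$, and put $x_j=\pi^{j-1}(x_1)$ for every integer $j$ for which this is defined. Call $C_j=[x_j,x_{j+1}]$ a *full cell* when both endpoints exist. In particular, $C_0$ is a full cell contained in $\mathcal X_0$.

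Since $\pi$ has no fixed point, $\mathcal X$ consists of the full cells and at most one partial cell at each end. A partial cell is mapped by $\pi$ or $\pi^{-1}$ into the neighboring full cell.

On $C_0$, let $p$ be the tent function with value $0$ at the endpoints and $1$ at the midpoint. Extend it to $\mathcal X$ by $p\circ\pi=p$. Then $p$ is continuous and $p(X)=p(Q_0(\eta))$.

*Step 2: the variation of $p'$.* On the cell that $\pi^{-j}$ maps into $C_0$, we have $p'=\pm\sigma$, where $\sigma=2(\pi^{-j})'/|C_0|$. The sign changes at most once inside the cell.

We use Denjoy's distortion argument. By the chain rule, $\log\sigma$ is a constant plus a signed sum of terms $\log\pi'$, evaluated along monotone images of the cell. These images lie in different cells, so $\log\sigma$ has variation at most $D$.

On a full cell, $\int\sigma=2$, and hence $\sup\sigma\le2e^D/|C_j|$. On a partial cell, $\sup\sigma$ is at most $e^D$ times its value on the neighboring full cell. Counting the sign change and the jumps at the endpoints, each cell contributes at most $(D+4)\sup\sigma$ to the total variation $V$ of $p'$. Thus

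$$
V\le2(D+4)e^D(1+2e^D)\sum_{\text{full cells}}\frac1{|C_j|}.
$$

If $C_j\subset\mathcal X_0$ and $x\in C_j$, then

$$
\pi(x)-x=(\pi(x)-x_{j+1})+(x_{j+1}-x)\le e^D|C_j|.
$$

Therefore

$$
\frac1{|C_j|}\le e^{2D}\int_{C_j}\frac{dx}{(\pi(x)-x)^2}. \tag{A.1}
$$

At most one full cell, the last, is not contained in $\mathcal X_0$. Its length is at least $e^{-D}$ times that of its predecessor. Substituting $x=Q_0(v)$ in (A.1) and using $dQ_0\le2\,dM$, we obtain $3V\le\Lambda_D\mathcal I$, with $\Lambda_D$ depending only on $D$.

*Step 3: the pair.* Take $m$ from Lemma 3 and put $s=K/(\Lambda_D\mathcal I)$. Apply (3) with $sm$ in place of $m$ and with $q=sp$. Both functions satisfy Assumptions 4–6 and have slopes in $[0,K]$.

Compare their counterfactual distributions at a point with $p=0$ and at a point with $p=1$. This gives

$$
\sup_u|G(u)-\tilde G(u)|\le\|F-\tilde F\|,\qquad
\sup_u|G(u)-\tilde G(u-s)|\le\|F-\tilde F\|.
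$$

Hence $2\|F-\tilde F\|\ge G(s/2)-G(-s/2)=\tanh(\bar fs)$. ∎

**Proof of Theorem 2 and Remark 1.** (i) Fix a competitor and a value $e$, and suppose that $w>0$. Choose $v_0\in(0,1)$ so that $c$ and $g(\cdot,e^*)$ are nondecreasing and concave on a neighborhood of $[Q_0(v_0),\sup\mathcal X)$. Their slopes there are bounded and nonnegative, so the right side of Proposition 2, with $v_1=1$, is finite.

The integral over any compact subinterval of $(0,1)$ is finite, so $\mathcal I(v_0,1)=\infty$. This is a contradiction. Hence $w=0$, and Proposition 1(iii) gives $c=g(\cdot,e)$.

(ii) Construct $p$ as in Step 1 above. By (A.1) and $\mathcal I(1/2,1)<\infty$, we have $\sum_{j\ge0}1/|C_j|<\infty$. Only finitely many cells lie between any $x\in\mathcal X$ and $x_1$. Step 2 therefore shows that $p'$ has finite variation on $[x,\sup\mathcal X)$ for every $x$. Apply Lemma 3, and then (3) with $q=p$. ∎

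**Proof of Theorem 3.** Different translates of a probability distribution are different, so $\mu$ is identified. Define $c$ and $\phi$ by (2). The argument for Proposition 1(i) gives $\phi(x+\mu(z))=\phi(x)$ on a dense subset of $\mathcal X$, and hence everywhere. Since $P(\epsilon\le\phi(X))=e$, it suffices to prove that $\phi$ is constant.

Let $\Gamma$ be the set of integer combinations of the $\mu(z)$. Any $\gamma\in\Gamma$ can be written as $\gamma^+-\gamma^-$, where both terms are combinations with nonnegative integer coefficients. If $\gamma\ge0$, then $x+\gamma\in\mathcal X$ for $x\in\mathcal X$, and

$$
\phi(x+\gamma)=\phi(x+\gamma+\gamma^-)=\phi(x+\gamma^+)=\phi(x). \tag{A.2}
$$

Assume (b). Rational combinations of the $\mu(z)$ are dense in $\mathbb R^d$. Clearing denominators, we find a basis $\gamma_1,\dots,\gamma_d$ of strictly positive vectors in $\Gamma$.

Fix $x$ and $i$. By (A.2), $t\mapsto\phi(x+t\gamma_i)$ has period one on $[0,\infty)$. Suppose that its range has length $w>0$, and let $e^*$ be the midpoint of that range. Restrict $c$ and $g(\cdot,e^*)$ to this ray. By Lemma 1, their slopes together fall by at least $2w/\bar f$ on every interval $(j,j+1)$. This is impossible, because both slopes are finite at $t=0$ and remain nonnegative.

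So $\phi$ is constant along every such ray. For any $x,x'\in\mathcal X$, expanding $x'-x$ in the basis gives $x+\sum_ia_i\gamma_i=x'+\sum_ib_i\gamma_i$ with all $a_i,b_i\ge0$. Hence $\phi(x)=\phi(x')$.

If (b) fails, choose $a\ne0$ orthogonal to every $\mu(z)$, with $\max_j|a_j|\le1$. Then $a'X=a'\xi$. Apply (3) with $m(x)=\mathbf 1'x$ and $q(x)=a'x$. Both functions satisfy Assumptions 4–6, so (a) fails. ∎

**Proof of Theorem 4 and Remark 3.** By Gordan's theorem, a linear subspace contains a strictly positive vector if and only if no nonzero nonnegative vector is orthogonal to it. Under (b), rational approximation therefore gives a strictly positive $\gamma\in\Gamma$. Put $\pi(x)=x+\gamma$. In the setting of Remark 3, let $\pi$ instead have coordinates $h_j(1,\cdot)\circ h_j(0,\cdot)^{-1}$.

In both cases $\pi$ maps $\mathcal X$ into itself and preserves order. Every coordinate of $\pi^j(x)$ tends to infinity, and $\pi^j(x)\le x+jB\mathbf 1$ for some $B$. Also $\phi\circ\pi=\phi$, by (A.2) or by the argument for Proposition 1(i).

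Suppose that $\phi(x')<\phi(x)$, and choose $\phi(x')<e_1<e_2<\phi(x)$. Replacing $x'$ by one of its iterates, we may assume that $x\le x'$. Choose $l\ge1$ with $x'\le\pi^l(x)$. For every $j\ge0$, monotonicity of $c$ and $g$ gives

$$
g(\pi^j(x),e_2)\le c(\pi^j(x))\le c(\pi^j(x'))\le g(\pi^j(x'),e_1)\le g(\pi^{j+l}(x),e_1).
$$

By Assumption 4, the left side is at least $g(\pi^j(x),e_1)+(e_2-e_1)/\bar f$. Iterating,

$$
g(x+jlB\mathbf 1,e_1)\ge g(\pi^{jl}(x),e_1)\ge g(x,e_1)+j(e_2-e_1)/\bar f.
$$

This contradicts Assumptions 5 and 8. Hence $\phi$ is constant, and (a) follows.

If (b) fails for a vector $a$, apply (3) with $m=0$ and $q(x)=-\exp(-a'x)$. Both functions satisfy Assumptions 4–6 and 8. ∎

**Proof of Theorem 5.** Write $t=t_n$ and $C(e,v)=P(\epsilon\le e,\eta\le v)$.

*Step 1: coverage.* Apply Hoeffding's inequality in each group at the $n^2$ points of $\{1/n,\dots,1\}^2$. Use monotonicity between grid points and the fact that $C$ is 1-Lipschitz in each argument. With probability at least $1-\alpha$, the empirical distribution function of $(\epsilon,\eta)$ in each group is uniformly within $t$ of $C$. We work on this event.

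Since $\hat V_i$ is also the normalized rank of $\eta_i$, we have $|\hat V_i-\eta_i|\le t$. The empirical distribution function $\hat C_z$ of $(\epsilon_i,\hat V_i)$ in group $z$ is therefore within $2t$ of $C$. As $S_z(g(\cdot,e),v)=\hat C_z(e,v)$, the first defining inequality of $\hat{\mathcal C}(e)$ holds for the true curve. The second involves only the empirical distribution of $\epsilon$. This proves (i).

*Step 2: a rectangle inequality.* Fix $c\in\hat{\mathcal C}(e)$ and put $\phi(x)=F_x(c(x))$. Suppose that $\phi(Q_0(v))\le e_0<e_1\le\phi(Q_1(v))$ for all $v\in[v_1,v_2]$. We claim that

$$
P(e_0<\epsilon\le e_1,\ v_1<\eta\le v_2)\le18t. \tag{A.3}
$$

This is clear if $v_2-v_1\le2t$. Otherwise, take increments in $v$ over $(v_1+t,v_2-t]$. Observations with $\hat V_i$ in this interval have $\eta_i\in[v_1,v_2]$. So the increment of $S_1(c,\cdot)$ is at least that of $\hat C_1(e_1,\cdot)$, and the increment of $S_0(c,\cdot)$ is at most that of $\hat C_0(e_0,\cdot)$.

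The increments of $S_1$ and $S_0$ differ by at most $8t$. Each increment of $\hat C_z$ is within $4t$ of that of $C$. The shortened rectangle thus has probability at most $16t$, which proves (A.3). The same bound holds with the groups exchanged.

*Step 3: approximate periodicity.* For $x<x'$, both $c(x')-c(x)$ and $g(x',\epsilon)-g(x,\epsilon)$ lie in $[0,K(x'-x)]$. By Assumption 4, $\phi$ is therefore $L$-Lipschitz. So is its truncation $\psi$ to $[1/N,1-1/N]$.

Let $|x|\le N\beta$ and $\delta_x=|\psi(x+\beta)-\psi(x)|>0$. For $|x'-x|\le\delta_x/(4L)$, the values $\psi(x')$ and $\psi(x'+\beta)$ lie on opposite sides of a fixed interval of length $\delta_x/2$ inside $(1/N,1-1/N)$. The same holds for $\phi$. Then (A.3) gives $\ell_N\delta_x^2/(4L)\le18t$. Hence

$$
|\psi(x+\beta)-\psi(x)|\le\delta:=\sqrt{72Lt/\ell_N}\qquad\text{for }|x|\le N\beta.
$$

*Step 4: oscillation.* Let $\psi_-$ and $\psi_+$ be the extreme values of $\psi$ on $[0,\beta]$, attained at $a$ and $b$. Put $w=\psi_+-\psi_-$ and $e^*=(\psi_++\psi_-)/2$. Step 3 shows that

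$$
\psi_--N\delta\le\psi\le\psi_++N\delta\quad\text{on }[-N\beta,N\beta].
$$

Suppose that $\theta=w/2-N\delta>0$. For $0\le j\le N$, we then have $\phi(b+j\beta)\ge e^*+\theta$ and $\phi(a+j\beta)\le e^*-\theta$. Lemma 1 applies on each of the $N$ intervals $[b+j\beta,b+(j+1)\beta]$ with $0\le j<N$. It gives $2K\ge4N\theta/(\bar f\beta)$. In all cases, therefore,

$$
w\le2N\delta+\bar fK\beta/N.
$$

*Step 5: the level.* We have $|\phi-\psi|\le1/N$, and the fraction of group $0$ with $|X_i|>N\beta$ is at most $\tau_N+2t$. Since $S_0(c,1)$ is the fraction of that group with $\epsilon_i\le\phi(X_i)$,

$$
e+t\ge S_0(c,1)\ge\psi_--N\delta-1/N-\tau_N-3t.
$$

Consequently, on $[-N\beta,N\beta]$,

$$
\phi-e\le w+2N\delta+2/N+\tau_N+4t.
$$

The bound for $e-\phi$ is symmetric. Substituting Step 4 and using $4\sqrt{72}<34$ proves (ii). ∎

**Proof of Proposition 3.** Let $p$ be the $\beta$-periodic tent function with $p(0)=0$ and $p(\beta/2)=1$. Let $p_N$ equal $p$ on $[-N\beta,(N+1)\beta]$ and zero elsewhere. Its derivative has total variation $V=8(2N+1)/\beta$. Take $m$ from Lemma 3 applied to $p_N$, and put $s=K/(3V)$. With $U$ as in Section 3.2, consider

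$$
Y=sm(X)+U,\qquad \tilde Y=s(m+p_N)(X)+\tilde U,\qquad \tilde U=U-sp(\xi).
$$

Both structures satisfy the required shape and density conditions. Because $|(\log G')'|\le4\bar f$, the joint density of $(\tilde\epsilon,\xi)$ is at least $e^{-4\bar fs}f_\xi$. This exceeds $f_\xi/2$ for large $N$.

The outcomes agree whenever $|\xi|\le N\beta$. The two sample distributions are therefore within total variation distance $(n_0+n_1)\tau_N\le1/2$.

On $[0,\beta]$, the two median curves differ by $sp(x)$ plus a constant. At one of the points $x\in\{0,\beta/2\}$ they thus differ by at least $s/2$. Under one of the structures, $\hat c(x)$ then misses the median by at least $s/4$ with probability at least $1/4$.

For large $N$, the densities of $U$ and $\tilde U$ are at least $\bar f/2$ within $s$ of their medians. The error in rank is therefore at least $\bar fs/8$, which is of order $1/N$. ∎
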